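# Hot spots in the circle network: a square-root law for multipath routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinated multipath routing of elastic flows, with Poisson arrivals and exponential sizes, in a circle network of $N$ unit resources. Every flow may use $r$ consecutive resources, with $r\ge2$ fixed. The load of type $i$ is approximately $1+b(i/N)/N$, where $b$ is a continuous function for which the cut constraints hold strictly. We prove that in steady state the numbers of flows, divided by $\sqrt N$, converge to a deterministic profile (in mean, averaged over the flow types). The profile solves an obstacle problem with an explicit nonlinearity. If $b$ is positive somewhere, then the profile is not constant and the mean transfer time is of exact order $\sqrt N$. For $r=2$ we show that under balanced fairness the same traffic has a mean transfer time of order $N$.

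## 1 Introduction

Multipath routing lets a network carry more traffic in some region than the resources of that region can serve. We call such a region a *hot spot*. Its excess traffic is passed on from neighbor to neighbor, until it reaches resources with spare capacity. The questions of this paper are: How much congestion is needed to drive this transport, where does it build up, and how does it depend on the number of routes?

Our starting point is the work of Lilienthal and Mandjes [11] on the flow-level model of Key and Massoulié [6]. For routes of length one they described the rate allocation through clusters and generalized cut constraints. They also gave conditions under which the equilibrium of the fluid limit is in *complete resource pooling*, and they analyzed the diffusion around this equilibrium in the *circle network*. In that analysis the size of the circle grows only after the diffusion limit has been taken. We study the Markov chain itself, on a large circle with uneven loads.

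The stationary distribution of this chain has no known closed form. There are sharp heavy-traffic results for a fixed network [5, 18], and delay bounds for symmetric polymatroid capacity sets [17], a class that does not contain the circle. A common substitute is *balanced fairness*, a reversible allocation that is closely related to proportional fairness [12]. Bonald, Comte and Mathieu [2] gave exact recursions for it that cover local assignments such as the circle. None of these results determines the order of the delay of the utility-maximizing allocation on a large circle near capacity.

Our first contribution is a limit theorem for this allocation, for elastic flows with exponential sizes. The loads differ from the capacities by amounts of order $1/N$, which is the scale at which the cut constraints of long arcs come into play. We show that the number of flows near position $x$ is $\sqrt{2NU(x)}$ to first order, where $U$ solves an explicit obstacle problem. In the presence of a hot spot the rates are not equalized, even when the sufficient condition for pooling from [11] is met. For a single symmetric hot spot we obtain $U$ as an integral, and find that passing from two routes to three divides the limiting transfer time by at least four.

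The second contribution concerns balanced fairness. With two routes per flow and a hot spot, its mean transfer time is of order $N$. It therefore overestimates the delay of the utility-maximizing allocation by a factor of order $\sqrt N$.

The proof compares the chain, at each congestion level separately, with a reversible Gaussian system driven by almost the same noise. The comparison follows the entropy method of Kružkov [8], which was brought to particle systems by Rezakhanlou [15]. The use of Gibbs measures with a prescribed tilt is in the spirit of Funaki and Spohn [4]. The Gaussian system is a taut string, and we solve it by a renewal decomposition. Renewal properties of the taut string around Brownian motion were found by Schertzer [16]; our path carries an additional Gibbs weight. The final identification of the limit uses Minty's monotonicity device and the idea of a kinetic formulation [10].

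The paper is organized as follows. *Section 2* introduces the model and rewrites the allocation in terms of prices. *Section 3* states the limit theorem. *Section 4* contains the comparison with the Gaussian system, and *Section 5* deduces the theorem from it. *Section 6* treats balanced fairness. The lemmas are proved in the appendix.

## 2 Definitions and preliminaries

### 2.1 The model

Resources and flow types are indexed by $\mathbb Z_N$. Every resource has capacity 1, and type $i$ can use resources $i,\dots,i+r-1$. We fix $r\ge2$ and put
$$R=(r-1)/2.$$
Flow sizes are independent and exponential with mean 1. Flows of type $i$ arrive as a Poisson process of rate
$$\rho_i=1+b_i,\qquad b_i=\int_{i/N}^{(i+1)/N}b(x)\,dx,$$
where $b$ is a continuous function on $\mathbb T=\mathbb R/\mathbb Z$. We assume throughout that
$$\int_{\mathbb T}b<0,\qquad \int_A b<r-1\quad\text{for every arc }A\subseteq\mathbb T. \tag{A}$$
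This says that the loads satisfy the cut constraints of [11, Section 6.2] with a margin that does not depend on $N$.

When $n_i$ flows of type $i$ are present, the rates $x_i$ per flow maximize the total utility. All flows have the same increasing, strictly concave, differentiable utility function. The optimum does not depend on this function [11, Section 2.1], so we may take the logarithm. There are no streaming flows and no binding peak rates.

For a vector $f$ we write $\nabla f_i=f_i-f_{i-1}$, $\mathrm{TV}(f)=\sum_i|\nabla f_i|$ and $\bar f=N^{-1}\sum_if_i$. Constants $c,C>0$ may change from line to line and never depend on $N$.

### 2.2 Prices and shifts

**Lemma 2.1.**

1. *For each state $n$ there are* prices $p_i\ge0$ *and* shifts $q_i\in[-R,R]$ *such that, with $z_i=q_i-q_{i+1}$ and $c_i=1+z_i$,*
$$c_i\ge0,\qquad n_i=p_ic_i,\qquad q_i\nabla p_i=R|\nabla p_i|. \tag{2.1}$$
*If $n_i>0$, then $x_i=1/p_i$, so that type $i$ is served at total rate $c_i$.*

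2. *There are $\sigma>0$ and $\mu_0\in C^1(\mathbb T)$ with $|\mu_0|\le R-\sigma$ and $b+\mu_0'\le-\sigma$. Consequently, for every vector $f\ge0$,*
$$R\,\mathrm{TV}(f)-\sum_ib_if_i\ \ge\ \sigma(\mathrm{TV}(f)+\bar f)\ \ge\ \sigma\max_if_i. \tag{2.2}$$

We fix one choice of $(p,q)$ for each $n$. The shift $q_i$ is the capacity that the types to the left of $i$ hand over to the types from $i$ onwards.

Expectations refer to the stationary distribution, and $I$ denotes an independent uniform element of $\mathbb Z_N$.

**Lemma 2.2.** *For large $N$ the chain is positive recurrent, and the following hold.*

1. $\mathbb E\max_ip_i^k\le C_kN^k$ *for all integers $k\ge1$, and* $\mathbb E\,\mathrm{TV}(p)+\mathbb E\sum_ip_iz_i^2\le CN$.
2. $\mathbb Eq_{i+1}-\mathbb Eq_i=-b_i-\mathbb E[c_i1\{n_i=0\}]$.
3. $p_I\to\infty$ *in probability as* $N\to\infty$.

## 3 The congestion profile

For $|\lambda|<R$, let $\gamma(\lambda)>0$ be the unique solution of
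$$\sum_{k=1}^\infty\frac1{\gamma+k^2\pi^2/(8R^2)}=R^2-\lambda^2. \tag{3.1}$$
With $\kappa=\sqrt{2\gamma}$, the left-hand side equals $2R\coth(2R\kappa)/\kappa-1/\kappa^2$. It is convex and decreasing in $\gamma$, from $4R^2/3$ to 0. Hence $\gamma$ is a smooth, increasing, convex function of $\lambda^2$. In particular $\gamma''>0$, and $\gamma(\lambda)\to\infty$ as $|\lambda|\to R$. When the dependence on $R$ matters we write $\gamma_R$, and we note that
$$\gamma_R(\lambda)=R^{-2}\gamma_1(\lambda/R). \tag{3.2}$$

A *profile* is a pair $(U,Q)$ of functions on $\mathbb T$, with $U\ge0$ Lipschitz, $Q$ of bounded variation and $\sup|Q|<R$, such that
$$U'=\gamma'(Q)\ \text{ a.e.},\qquad W:=-b-Q'\ \text{ is a non-negative measure},\qquad \int U\,dW=0. \tag{3.3}$$
Here $Q$ is the mean shift and $W$ is the unused capacity. The first relation gives the gradient of congestion that is needed to sustain a shift $Q$. The last one says that capacity is left unused only where $U$ vanishes.

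**Theorem 3.1.** *Under (A) there is exactly one profile, with $Q$ determined up to a null set. As $N\to\infty$,*
$$\frac1N\sum_i\mathbb E\left|\frac{n_i}{\sqrt N}-\sqrt{2U(i/N)}\right|\to0,$$
*and the same holds with $p_i$ in place of $n_i$. The mean transfer time $T_N$ satisfies*
$$\frac{T_N}{\sqrt N}\to\int_{\mathbb T}\sqrt{2U(x)}\,dx .$$
*This limit is positive if and only if $b$ is positive somewhere.*

The proof occupies Sections 4 and 5. We first give an explicit case.

**Corollary 3.2.** *Assume (A), and let $b$ be even, positive for $|x|<x_0$ and negative for $x_0<|x|\le1/2$, where $x_0>0$. Put $\beta(x)=\int_0^xb$, and let $x_1$ be the zero of $\beta$ in $(x_0,1/2)$. Then*
$$U(x)=\int_{|x|}^{x_1}\gamma'(\beta(y))\,dy\quad\text{for }|x|\le x_1,\qquad U(x)=0\quad\text{otherwise}.$$
*For fixed $b$, the quantity $(r-1)^2\sqrt{2U(x)}$ is non-increasing in $r$, over the values of $r$ for which (A) holds.*

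*Proof.* Take $Q=-\beta$ on $[-x_1,x_1]$ and $Q=0$ elsewhere. Then $\sup|Q|=\beta(x_0)<R$ by (A), and (3.3) is immediate. By (3.2),
$$R^4\gamma_R'(\lambda)=\lambda\cdot\frac{\gamma_1'(\lambda/R)}{\lambda/R}.$$
The fraction increases with $|\lambda|/R$, because $\gamma_1$ is a convex function of the square of its argument. So $R^4U(x)$ is non-increasing in $R$. ∎

**Remark 3.3.** Suppose that $\int|b|<1$. Then every proper non-empty set of resources can be used by a total load that exceeds its capacity. This is the sufficient condition of [11, Section 5.3.2] for complete resource pooling in the fluid limit with peak rates. Yet if $b$ is positive somewhere, $U$ takes a continuum of positive values. The probability that all flows have the same rate then tends to zero.

If $b\le0$ everywhere, Theorem 3.1 gives only $T_N=o(\sqrt N)$. We do not determine the order of $T_N$ in that case.

## 4 Comparison with a Gaussian block

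In this section $h$ is a large real number, the price level at which we examine the chain. We put
$$L=\lceil h^{21/20}\rceil,\qquad \ell=L/h,\qquad \Delta=h^{1/4}.$$
Let $g=g_h$ be the distribution function with density $g'$, and let $\omega=\omega_h$, where
$$g'(u)=\frac1{2\Delta}e^{-|u-h|/\Delta},\qquad \omega(u)=\frac1\Delta e^{-|u-h|/(2\Delta)}.$$
Since $\ell=o(\Delta)$, we have $g'(u+O(\ell))\le\omega(u)$ for large $h$. Also,
$$|g'(u)-g'(v)|\le|g(u)-g(v)|/\Delta. \tag{4.1}$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(h^{-k})$ for every $k$.

### 4.1 The Gaussian block

For $|\mu|<\hat R$ and $y\in\mathbb R^L$, define
$$\mathcal H(y)=\min_{f\in\mathbb R^L}\left\{\sum_{i=2}^L(\hat R|\nabla f_i|-\mu\nabla f_i)+\frac{|y-f|^2}{2h}\right\}.$$
The minimizer $\hat p$ is characterized by the existence of $\hat q_i\in[-\hat R,\hat R]$ with $\hat q_1=\hat q_{L+1}=\mu$ and
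$$y_i=\hat p_i+h\hat z_i,\qquad \hat z_i=\hat q_i-\hat q_{i+1},\qquad \hat q_i\nabla\hat p_i=\hat R|\nabla\hat p_i|\quad(2\le i\le L). \tag{4.2}$$
This is an additive version of (2.1). The function $\mathcal H$ is a Moreau envelope, so its gradient is $\hat z$ and is $(1/h)$-Lipschitz.

Let $\Pi$ be the orthogonal projection on the hyperplane $\sum_iy_i=0$, and let $B$ be a standard Brownian motion in $\mathbb R^L$. The diffusion
$$dy=-\hat z\,dt+\sqrt2\,\Pi\,dB \tag{4.3}$$
on this hyperplane has a stationary distribution $\nu$ with density proportional to $e^{-\mathcal H}$. The next lemma is where the function $\gamma$ enters.

**Lemma 4.1.** *Fix $R_0<R$. There is a constant $C$ such that the following holds for every $\hat R\in[(R_0+R)/2,R]$ and $\theta>0$. Under $\nu$, w.o.p. and uniformly in $|\mu|\le R_0$,*
$$|\hat p_1+\hat D|+|\hat p_L-\hat D|\le\theta\ell,\qquad \sum_{i=2}^L|\nabla\hat p_i|\le C\ell,\qquad \max_i|\hat z_i|\le h^{-2/5},$$
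*where $\hat D=\ell\gamma_{\hat R}'(\mu)/2$.*

### 4.2 An inequality for the chain

**Theorem 4.2.** *Assume (A), and fix $R_0<R$ and $\theta>0$. There is an $h_0$ such that for $h_0\le h\le N^{9/10}$, $|\mu|\le R_0$ and $l\in\mathbb Z_N$, with $D=\ell\gamma'(\mu)/2$,*
$$\begin{aligned}
&\mathbb E\big[g(p_l+D)(q_l-\mu)-g(p_{l+L}-D)(q_{l+L}-\mu)\big]\\
&\qquad\le\sum_{i=l}^{l+L-1}\mathbb E\Big[b_ig(p_i)+\frac\theta h\,\omega(p_i)\Big]+\theta\ell\,\mathbb E[\omega(p_l)+\omega(p_{l+L})]+h^{-4}.
\end{aligned} \tag{4.4}$$

*Proof.* We may take $l=1$ and $\theta$ small. It suffices to prove (4.4) with $C\theta$ in place of $\theta$, where $C$ does not depend on $\theta$. Put $\hat R=R-2\theta$. Note that $N\ge h^{10/9}$, so that $L/N\to0$ as $h\to\infty$. The proof has four parts.

**(i) The coupling.** Start the chain in stationarity. Generate its departures from a Poisson random measure of unit intensity on $(\mathbb R/N\mathbb Z)\times\mathbb R_+$. Type $i$ owns the arc from $i-q_i$ to $i+1-q_{i+1}$, which has length $c_i$; these arcs tile the circle. A point in this arc removes a flow of type $i$ if there is one, and is *wasted* otherwise. Thus
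$$dn_i=(b_i-z_i)\,dt+dM_i+dw_i,$$
where $w_i$ counts the wasted points, and $M_i$ is the compensated number of arrivals minus the compensated number of points in the arc.

We can write $M_i=M_i^0-m_i+m_{i+1}$. Here $M_i^0$ is defined like $M_i$, but with the fixed arc $[i,i+1)$, so the $M_i^0$ are independent. The martingale $m_i$ is the signed, compensated number of points between $i-q_i$ and $i$. It has unit jumps, at rate at most $R$.

Cut time into slots of length $\sqrt h$. By [7], a centered Poisson variable with variance $v\ge2$ can be coupled with an $N(0,v)$ variable so that their difference has all $L^k$-norms $O(\log v)$. We can therefore couple the increment of $M_i^0$ over a slot with an $N(0,2\sqrt h)$ variable, up to an error with all $L^k$-norms $O(\log h)$. Do so independently over slots and over $1\le i\le L$.

Use this normal variable as the increment of $\sqrt2B_i$ over the *next* slot. Choose the first increment independently, and fill in the slots with independent Brownian bridges. Put all auxiliary randomness in the initial $\sigma$-field. Then $B$ has the law of a Brownian motion. Because of the delay, it is adapted to a filtration in which the $M_i$ are still martingales.

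Let $y$ solve (4.3), started independently from $\nu$. On the block $1\le i\le L$ define
$$\xi(t)=\Pi\int_0^te^{-(t-s)/h}\,d(M-\sqrt2B)(s).$$
We estimate $\xi$ as follows. The processes $M_i^0-\sqrt2B_i$ are independent and centered. Over a time $a$, their increments have $L^k$-norms $O(h^{1/4}+a^{1/2}h^{-1/4}\log h)$, while those of $m_i$ have $L^k$-norms $O(1+a^{1/2})$. For a process $Z$ that vanishes up to time 0,
$$\int_0^te^{-(t-s)/h}dZ(s)=\int_0^\infty h^{-1}e^{-a/h}(Z(t)-Z(t-a))\,da.$$
Hence $\xi_i$ has $L^k$-norms $O(h^{1/2})$. In the partial sums of $\xi$ the terms $m_i$ telescope, so these sums have $L^k$-norms $O(L^{1/2}h^{1/4}\log h)=O(h^{31/40}\log h)$. It follows that w.o.p., uniformly in $t$,
$$\max_i|\xi_i(t)|\le h^{3/5},\qquad \max_i\Big|\sum_{j\le i}\xi_j(t)\Big|\le h^{4/5}.$$

We call time $t$ *good* if these bounds and those of Lemma 4.1 hold. Put
$$\tilde q_i=\hat q_i-\frac1h\sum_{j<i}\xi_j,\qquad \tilde z_i=\tilde q_i-\tilde q_{i+1}=\hat z_i+\xi_i/h.$$
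Then $\tilde q_1=\tilde q_{L+1}=\mu$. At a good time, for large $h$,
$$|\tilde q_i-\hat q_i|\le\theta,\qquad |\tilde z_i|\le2h^{-2/5},\qquad |\hat p_i|\le C\ell. \tag{4.5}$$

**(ii) The drift.** Define
$$u_i=n_i-y_i-\xi_i,\qquad v_i=p_i-\hat p_i,\qquad d_i=z_i-\tilde z_i.$$
By (2.1) and (4.2),
$$u_i-v_i=p_id_i+(p_i-h)\tilde z_i. \tag{4.6}$$
In the equation for $u$ the Brownian terms cancel, and only the average $\bar M=L^{-1}\sum_{i\le L}M_i$ of the noise remains:
$$du_i=(b_i-d_i)\,dt+d\bar M+dw_i.$$
The martingale $\bar M$ has jumps of size $1/L$, at rate at most $CL$.

Let $V=\sum_{i\le L}G(u_i)$, where $G(u)=\int_{-\infty}^ug$. Then $V\ge0$ and $\mathbb EV(0)<\infty$. A second-order expansion of the jumps gives $\mathbb EV(T)\le\mathbb EV(0)-\int_0^T\mathbb E\mathcal D(t)\,dt$, where
$$\mathcal D=\sum_{i=1}^L\Big[g(u_i)(d_i-b_i)-\frac CL\,g'(u_i)-r\,1\{n_i=0\}\,g(u_i+1)\Big].$$
So there is a deterministic time at which $\mathbb E\mathcal D\le h^{-10}$. We work at this time, and bound $\mathcal D$ from below on the event that it is good.

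**(iii) Replacing $u$ by $v$.** If $n_i=0$, then $u_i=-\hat p_i-h\tilde z_i\le h/3$. The last term of $\mathcal D$ is therefore $O(h^{-20})$ for each $i$.

We drop the index $i$. By (4.1), replacing $u$ by $v$ in the first two terms leaves a remainder of at least
$$J=|g(u)-g(v)|\,(ed-\alpha),\qquad e=\operatorname{sign}(u-v),\quad\alpha=h^{-11/10},$$
since $\alpha\ge|b_i|+C/(L\Delta)$ for large $h$.

Suppose that $J<0$, so that $\alpha-ed>0$. By (4.6) and (4.5),
$$|u-v|+p(\alpha-ed)=p\alpha+e(p-h)\tilde z\le\eta,\qquad \eta:=h^{-1/10}(1+|p-h|/\Delta).$$
Both terms on the left are thus at most $\eta$. In particular,
$$|g(u)-g(v)|\le\eta\,\Delta^{-1}e^{-3|p-h|/(4\Delta)}.$$
If $p\ge h/2$, we use $\alpha-ed\le2\eta/h$ and obtain $-J\le Ch^{-6/5}\omega(p)$. If $p<h/2$, we use $|d|\le C$ and obtain $-J\le h^{-20}$.

Finally, $g'(v)/L$ and $|b_i|\,|g(v)-g(p)|$ are both $o(1/h)\,\omega(p)$, because $L/h\to\infty$ and $L/N\to0$. Altogether,
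$$\mathcal D\ge\sum_{i=1}^Lg(v_i)d_i-\sum_{i=1}^L\Big[b_ig(p_i)+\frac\theta h\,\omega(p_i)\Big]-h^{-10}. \tag{4.7}$$

**(iv) Summation by parts.** We have
$$\sum_{i=1}^Lg(v_i)d_i=\sum_{i=2}^L\nabla g(v)_i\,(q_i-\tilde q_i)+g(v_1)(q_1-\mu)-g(v_L)(q_{L+1}-\mu). \tag{4.8}$$
From (2.1), (4.2), (4.5) and $\hat R=R-2\theta$ it follows that
$$\nabla v_i\,(q_i-\tilde q_i)\ge\theta|\nabla p_i|-3\theta|\nabla\hat p_i|\ge\theta|\nabla v_i|-4\theta|\nabla\hat p_i|.$$
Let $\Theta=\sum_{i=2}^L|\nabla g(v)_i|$, and let $\Gamma$ be the maximum of $g'$ on $[\min v,\max v]$. By Lemma 4.1, the sum on the right of (4.8) is at least $\theta\Theta-C\theta\ell\Gamma$. By (4.1),
$$\Gamma\le L^{-1}\sum_ig'(v_i)+\Theta/\Delta.$$
Since $\ell=o(\Delta)$, that sum is at least $-(C\theta/h)\sum_i\omega(p_i)$.

We turn to the boundary terms. By (2.1), $q_{L+1}-\mu$ has the sign of $p_{L+1}-p_L$ whenever this difference is non-zero. Hence
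$$g(v_L)(q_{L+1}-\mu)\le g(p_{L+1}-\hat p_L)(q_{L+1}-\mu).$$
Lemma 4.1 and (3.2) give $|\hat p_1+D|+|\hat p_L-D|\le C\theta\ell$. We may therefore replace $\hat p_1$ by $-D$ and $\hat p_L$ by $D$, at a cost of $C\theta\ell(\omega(p_1)+\omega(p_{L+1}))$.

Insert these bounds in (4.7) and take expectations. Off the good event we use $\mathcal D\ge-CL-\sum_i|\tilde z_i|$, whose second moment is bounded by a power of $h$. This event contributes $O(h^{-10})$ by the Cauchy–Schwarz inequality. Since $\mathbb E\mathcal D\le h^{-10}$, we obtain (4.4). ∎

## 5 Identification of the limit

*Proof of Theorem 3.1.* We write $X_N=I/N$, $p=p_I$ and $q=q_I$, and put
$$H=N^{9/10},\qquad S_N=(p\wedge H)^2/(2N).$$

**(i) Summing over the blocks.** Let $\mu\in C^1(\mathbb T)$ with $\sup|\mu|<R$, and let $a\ge0$ range over a compact subset of $C^1(\mathbb T)$. Apply (4.4) with the value $\mu(l/N)$, multiply by $a(l/N)/L$, and sum over $l$. On the left-hand side, collect the two terms that involve a given site, and use
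$$g(p\pm D)=g(p)\pm Dg'(p)+O(\ell^2\omega(p)/\Delta).$$
Recall that $L/N\to0$ and $\ell/\Delta\to0$. For every $\theta>0$ we obtain an $h_0$ such that, for large $N$ and $h_0\le h\le H$,
$$\begin{aligned}
&\mathbb E\Big[\Big(a'g_h(p)+\frac Nh\,a\,\gamma'(\mu)\,g_h'(p)\Big)(q-\mu)\Big]\\
&\qquad\le\mathbb E\big[(a(b+\mu')+\theta)g_h(p)\big]+\theta\,\frac Nh\,\mathbb E\omega_h(p)+Nh^{-4}.
\end{aligned} \tag{5.1}$$
Here $a$, $b$, $\mu$ and their derivatives are evaluated at $X_N$.

**(ii) Integrating over the levels.** By treating the range $h\in[p/2,2p]$ and its complement separately, one sees that for all $p\ge0$
$$\int_1^\infty\omega_h(p)\,dh\le C,\qquad \int_1^Hh\,|g_h(p)-1\{p>h\}|\,dh\le C(1+p\wedge H)^{5/4}. \tag{5.2}$$
Moreover, as $p\to\infty$, the measure $g_h'(p)\,dh$ on $[1,\infty)$ has mass tending to 1, and it concentrates where $h/p\to1$.

First take $a=1$, $\mu=\mu_0$ and $\theta=\sigma/2$ in (5.1). Multiply by $h/N$ and integrate over $[h_0,H]$. As $g_h(p)\ge1/2$ for $p\ge h$, this gives
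$$\mathbb ES_N\le C. \tag{5.3}$$
So every sequence of values of $N$ has a subsequence along which $(X_N,S_N,q)$ converges in distribution, say to $(X,S,Y)$. The variable $X$ is uniform on $\mathbb T$. Put $Q(x)=\mathbb E[Y\mid X=x]$. By Lemma 2.2.2, $W=-b-Q'$ is a non-negative measure, of mass $|W|=-\int b>0$.

Let $\mathcal F$ be the space of smooth functions $F(x,s)$ on $\mathbb T\times[0,\infty)$ for which $F_s$ is constant in $(x,s)$ for large $s$. Let $\mathcal F_+$ consist of those with $F(\cdot,0)=0$ and $F_s\ge0$. We call $\mu\in C^1(\mathbb T)$ *admissible* if $\sup|\mu|<R$ and $b+\mu'\le0$. We claim that for admissible $\mu$ and $F\in\mathcal F_+$,
$$\mathbb E[(F_x+\gamma'(\mu)F_s)(Y-\mu)]\le\mathbb E[(b+\mu')F]\le0, \tag{5.4}$$
where all functions are evaluated at $(X,S)$.

To see this, take $a(x)=F_s(x,h^2/(2N))$ in (5.1), multiply by $h/N$, and integrate over $[h_0,H]$. By (5.2) and (5.3), the integrals of $ag_h(p)h/N$ and $a'g_h(p)h/N$ differ from $F(X_N,S_N)$ and $F_x(X_N,S_N)$ by $o(1)$ in $L^1$. The integral of $ag_h'(p)$ differs from $F_s(X_N,S_N)$ by $o(1)$ in $L^1$, since $p\to\infty$ in probability (Lemma 2.2.3) and $p/\sqrt N$ is tight. The remaining terms are at most $C(\theta+h_0^{-3})$, and we may take $h_0\ge1/\theta$. Now let $N\to\infty$, using Fatou's lemma on the right-hand side, and then let $\theta\to0$. This proves (5.4).

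**(iii) The mean shift stays away from $\pm R$.** Let $\chi_\delta$ be a mollifier and $\beta$ a primitive of $b$. Put $Q_\delta=(Q+\beta)*\chi_\delta-\beta$. Then $Q_\delta\in C^1(\mathbb T)$ and $Q_\delta\to Q$ a.e. Also,
$$\sup|Q_\delta|\le\sup|Q|+O(\delta),\qquad b+Q_\delta'=-W_\delta,\quad\text{where }W_\delta=W*\chi_\delta.$$
For $t\in(0,1)$, apply (5.4) with $F=s$ and $\mu=(1-t)Q_\delta+t\mu_0$, and let $\delta\to0$. We find
$$\int\gamma'((1-t)Q+t\mu_0)\,(Q-\mu_0)\le0.$$
The integrand is bounded below and increases as $t\downarrow0$. Since $|\mu_0|\le R-\sigma$, it follows that $\gamma'(Q)$ is integrable.

Suppose that $\sup Q=R$. As $Q'\le\|b\|_\infty$, there is then a point $x^*$ with $Q(x^*-y)\ge R-\|b\|_\infty y$ for $y>0$. This contradicts integrability, because $\gamma(\lambda)\to\infty$ as $\lambda\to R$. In the same way $\inf Q>-R$.

Hence $Q_\delta+t$ is admissible for small $\delta$ and $|t|$. Taking $F=s$ and $\mu=Q_\delta$ in (5.4), we obtain
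$$\mathbb E[W_\delta(X)S]\le-\int\gamma'(Q_\delta)(Q-Q_\delta)\to0\qquad(\delta\to0). \tag{5.5}$$

**(iv) The limit is deterministic.** For $F\in\mathcal F$ and small $|t|$, put
$$\Lambda_t(F)=\mathbb E[(F_x+\gamma'(Q+t)F_s)(Y-Q-t)].$$
By (5.4) with $\mu=Q_\delta+t$, we have $\Lambda_t\le0$ on $\mathcal F_+$. Furthermore, $\Lambda_t$ vanishes on functions of $x$ alone, and $\Lambda_0(s)=0$.

For any $F\in\mathcal F$, the function $F-F(\cdot,0)+Cs$ belongs to $\mathcal F_+$ if $C$ is large. So $\Lambda_0\le0$ on the linear space $\mathcal F$, and hence $\Lambda_0=0$. For $F\in\mathcal F_+$, the function $t\mapsto\Lambda_t(F)$ thus has a maximum at $t=0$, where its derivative vanishes. By linearity, for all $F\in\mathcal F$,
$$\mathbb E[(F_x+\gamma'(Q)F_s)(Y-Q)]=0, \tag{5.6}$$
$$\mathbb E[F_x+\gamma'(Q)F_s]=\mathbb E[\gamma''(Q)F_s(Y-Q)]. \tag{5.7}$$
With $F=s$, (5.7) gives $\int\gamma'(Q)=0$. Let $U$ be the primitive of $\gamma'(Q)$ on $\mathbb T$ whose minimum is 0.

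Now take $F=\psi(x)f(s-U(x))$, with $\psi$ smooth and $f$ smooth with compact support. This choice is justified by mollifying $U$, and it gives $F_x+\gamma'(Q)F_s=\psi'f(s-U)$. So (5.6) says that
$$\mathbb E[f(S-U)(Y-Q)\mid X=x]$$
is a.e. constant in $x$. To find the constant, average over $x$ with the density $W_\delta/|W|$, and let $\delta\to0$. By (5.5) we may replace $S$ by 0 in this average. What remains is zero, by the definition of $Q$. So the constant is zero for every $f$.

It follows that the right-hand side of (5.7) vanishes for our choice of $F$. Therefore $\mathbb E[f(S-U)\mid X=x]$ is a.e. constant as well. The same averaging shows that this constant is $\int f(-U)\,dW/|W|$.

The conditional law of $S-U(x)$ is thus the same for almost all $x$, and it equals the law of $-U$ under $W/|W|$. This law is carried by $(-\infty,0]$. It is also carried by $[0,\infty)$, because $S\ge0$ and $\min U=0$. We conclude that $S=U(X)$ almost surely and that $\int U\,dW=0$. In particular, $(U,Q)$ is a profile.

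**(v) Uniqueness and convergence of means.** For two profiles, integration by parts gives
$$\int(\gamma'(Q_1)-\gamma'(Q_2))(Q_1-Q_2)=-\int U_1\,dW_2-\int U_2\,dW_1\le0.$$
So $Q_1=Q_2$ a.e. Then $U_1-U_2$ is constant, and it vanishes on the support of $W_1=W_2\ne0$. This proves uniqueness. Consequently $S_N-U(X_N)\to0$ in probability, along the full sequence.

By (5.3), $(p\wedge H)/\sqrt N$ is bounded in $L^2$. By Hölder's inequality, (5.3) and Lemma 2.2.1,
$$\mathbb E[p\,1\{p>H\}]\le CN(N/H^2)^{2/3}=CN^{7/15}=o(\sqrt N).$$
Hence $p/\sqrt N-\sqrt{2U(X_N)}\to0$ in $L^1$. The same lemma gives
$$\mathbb E|n_I-p|=\mathbb E|pz_I|\le(\mathbb Ep)^{1/2}(\mathbb Epz_I^2)^{1/2}=O(N^{1/4}),$$
which proves the claim for $n$. Little's law gives the limit of $T_N$.

Finally, if $U=0$, then $Q=0$ and $b=-W\le0$. Conversely, $(0,0)$ is a profile when $b\le0$. ∎

## 6 Balanced fairness

We now keep the network and the traffic, but allocate the rates by balanced fairness. Its stationary distribution can be described as follows [1; 2, Proposition 1]. Give a sequence $(i_1,\dots,i_m)$ of flow types the weight $\prod_k\rho_{i_k}/f_k$, where $f_k$ is the number of resources available to at least one of $i_1,\dots,i_k$. Normalize these weights, and let $n_i$ be the number of occurrences of type $i$.

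**Theorem 6.1.** *Let $r=2$, assume (A), and let $b$ be positive somewhere. For large $N$, the mean transfer time under balanced fairness lies between $cN$ and $CN$.*

*Proof.* Write $1/f_k=\int_0^\infty e^{-f_kt_k}dt_k$, and call $t_k+\dots+t_m$ the age of the $k$-th flow. Let $a_i$ be the largest age of a flow of type $i$, with $a_i=0$ if there is none. Then
$$\sum_kf_kt_k=\sum_j\max(a_{j-1},a_j)=\sum_ia_i+\tfrac12\mathrm{TV}(a).$$
Summing over the younger flows of type $i$ gives a factor $e^{\rho_ia_i}$. So the law of $a$ is proportional to
$$e^{-\mathcal E(a)}\prod_i(\delta_0(da_i)+\rho_i\,da_i),\qquad \mathcal E(a)=\tfrac12\mathrm{TV}(a)-\sum_ib_ia_i.$$
Given $a$, the variable $n_i$ is $1\{a_i>0\}$ plus a Poisson variable with mean $\rho_ia_i$. By Little's law it suffices to show that $\mathbb E\sum_ia_i$ is of order $N^2$.

*Upper bound.* As $\mathcal E$ is homogeneous of degree one, the substitution $a\mapsto2a$ gives $\mathbb Ee^{\mathcal E/2}\le2^N$. By Jensen's inequality and (2.2), $\mathbb E\max_ia_i\le CN$.

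*Lower bound.* For every $a'\ge0$,
$$\int_{[0,\infty)}e^{-|a-a'|/2}(\delta_0(da)+\rho_i\,da)\le4\max(1,\rho_i).$$
Drop one term of $\mathrm{TV}(a)$ and integrate the coordinates one by one. This shows that the event $\{\sum_ia_i\le\varepsilon N^2\}$ has unnormalized mass at most $CN^24^Ne^{\varepsilon\|b\|_\infty N}$.

To bound the total mass from below, choose a smooth $\psi\ge0$ with $\int b\psi>0$, and substitute
$$a_i=tN\psi(i/N)+2N^{3/4}+Z_i.$$
Here $Z_1$ is uniform on $[0,1]$, and $Z$ has independent increments $\zeta_i$ with density $e^{-|x|/2}/4$. We have $\mathbb E(|\zeta_i+d|-|\zeta_i|)\le Cd^2$. So, by the inequalities of Kolmogorov and Chebyshev, with probability at least $1/2$ both $\max_i|Z_i|\le N^{3/4}$ and
$$\mathrm{TV}(a)-\sum_{i=2}^N|\zeta_i|\le Ct^2N+O(N^{3/4}).$$
The total mass is therefore at least $4^N\exp(tN\int b\psi-Ct^2N-o(N))$. For a small fixed $t$ and large $N$ this exceeds $4^Ne^{cN}$. Hence $\mathbb P(\sum_ia_i\le\varepsilon N^2)\to0$ if $\varepsilon$ is small. ∎

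For comparison, if all capacity were pooled in one resource, the mean transfer time would be $1/|\int b|$, which does not depend on $N$.

## A Appendix

### A.1 Proofs related to Section 2

*Proof of Lemma 2.1.* 1. By the cut constraints [11, Section 6.2], total rates $\phi_i\ge0$ are feasible if and only if $\sum_i\phi_i\le N$ and their sum over any arc of $k$ types is at most $k+2R$.

This is equivalent to the existence of $q\in[-R,R]^N$ with $\phi_i\le1+q_i-q_{i+1}$. One direction follows by summation. For the other, take
$$q_{i+1}=R-\max_{k\ge0}\sum_{j=i-k+1}^i(\phi_j-1).$$
The allocation thus maximizes $\sum_{i:n_i>0}n_i\log c_i$ over $q\in[-R,R]^N$, subject to $c_i\ge0$. Put $p_i=n_i/c_i$ if $n_i>0$. Otherwise let $p_i$ be the multiplier of the constraint $c_i\ge0$. The Karush–Kuhn–Tucker conditions are then (2.1).

2. For small $\sigma'>0$ the function $b+\sigma'$ still satisfies (A). The function $V(x)=\sup_{y\le x}\int_y^x(b+\sigma')$ is periodic and Lipschitz, with $0\le V\le\max V<2R$ and $V'\ge b+\sigma'$. We obtain $\mu_0$ by mollifying $\frac12\max V-V$.

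For (2.2), multiply the inequality $b_i\le-\sigma/N+\mu_0(i/N)-\mu_0((i+1)/N)$ by $f_i$, and sum by parts. ∎

*Proof of Lemma 2.2.* 1. The drift of $\sum_in_i^{k+1}/(k+1)$ is at most
$$\sum_in_i^k(b_i-z_i)+C\sum_i(1+n_i^{k-1}).$$
For $z\in[-1,2R]$, the quantity $(1+z)^k-1$ has the sign of $z$, and its modulus lies between $|z|$ and $C|z|$. Hence
$$n_i^k(b_i-z_i)\le p_i^k(b_i-z_i)-\tfrac12p_i^kz_i^2+Cp_i^k/N^2.$$
By (2.1), $\sum_ip_i^kz_i=R\,\mathrm{TV}(p^k)$. Now use (2.2), the bound $n_i\le rp_i$ and Young's inequality. For large $N$ the drift is at most
$$-\frac\sigma4\Big(\mathrm{TV}(p^k)+\overline{p^k}\Big)-\frac12\sum_ip_i^kz_i^2+CN^k.$$
Foster's criterion gives positive recurrence and the stated bounds.

2. This is the balance equation $\rho_i=\mathbb E[c_i1\{n_i>0\}]$.

3. Any $r$ consecutive values $c_j$ add up to at least 1. So part 2 implies
$$\sum_i\mathbb P(n_i=\dots=n_{i+r-1}=0)\le r\,\Big|\int b\,\Big|. \tag{A.1}$$

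Next we show that $p_i\le\sum_{|j-i|<r}n_j$. Consider the maximal arc around $i$ on which $p_j\ge p_i$. If it has at least $r$ sites, take $r$ consecutive ones that include $i$. Otherwise take the whole arc, at whose ends $q$ equals $R$ and $-R$. In both cases the $c_j$ of the chosen sites add up to at least 1, which proves the inequality.

Suppose now that $n_j\le K'$ for $|j-i|\le2r$. Until the next arrival of one of these types, every flow of the types $i,\dots,i+r-1$ has rate at least $1/(2rK')$. These $r$ types are therefore all empty one time unit later, with probability at least $c(K')>0$. By stationarity and (A.1),
$$\mathbb P(n_j\le K'\text{ for all }|j-I|\le2r)\to0.$$
On the other hand, if $p_I\le K$ and one of these $n_j$ exceeds $K'$, then $\sum_{|j-I|\le2r}|\nabla p_j|\ge K'/r-K$. By part 1 this has probability at most $C/(K'/r-K)$. Let first $N\to\infty$ and then $K'\to\infty$. ∎

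### A.2 Proofs related to Section 4

*Proof of Lemma 4.1.* In this proof $\gamma$ stands for $\gamma_{\hat R}$, and $w=2\hat R$.

**(i) Decomposition into clusters.** Call a maximal interval on which $\hat p$ is constant a *cluster*. At a jump of $\hat p$ we have $\hat q=\pm\hat R$, according to the sign of the jump.

Given the locations and signs of the jumps, we use as coordinates the sizes of the jumps and the values of $\hat q$ inside the clusters. By (4.2),
$$\nabla y_i=\nabla\hat p_i+h(2\hat q_i-\hat q_{i-1}-\hat q_{i+1}).$$
The Dirichlet Laplacian on $t-1$ points has determinant $t$. So the Jacobian contains a factor $h^{t-1}t$ for each cluster of $t$ sites.

Consider a random walk with $N(0,1/h)$ steps. Let $k_t(a,a')$ be its density for moving from $a$ to $a'$ in $t$ steps, while staying in $(-\hat R,\hat R)$ at the intermediate times. We have
$$\mathcal H=\sum_i(\hat R|\nabla\hat p_i|-\mu\nabla\hat p_i)+\frac h2\sum_i\hat z_i^2.$$
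After we remove a common factor $(2\pi h)^{L/2}$, the weights under $\nu$ are therefore as follows.

- A cluster of $t$ sites, across which $\hat q$ moves from $a$ to $a'$, has weight $(t/h)k_t(a,a')$.
- A jump of sign $\epsilon$ and size $\zeta$ has weight $e^{-(\hat R-\epsilon\mu)\zeta}d\zeta$.

Let $\mathcal Z$ be the total weight.

**(ii) Generating functions.** For $s>0$, put $\kappa=\sqrt{2s}$ and $\tau=t/h$, and define
$$A_h(s)=\sum_t\tau k_t(\hat R,\hat R)e^{-s\tau},\qquad K_h(s)=\sum_tk_t(-\hat R,\hat R)e^{-s\tau},\qquad \tilde A_h=-K_h'.$$
We claim that, as $h\to\infty$,
$$A_h(s)\to A(s):=\frac d{ds}\big[\kappa\coth(w\kappa)\big],\qquad \tilde A_h(s)\to\tilde A(s):=-\frac d{ds}\Big[\frac\kappa{\sinh(w\kappa)}\Big]. \tag{A.2}$$

Let $\Psi_t(w)$ be the probability that the $t$-step bridge of the walk has range less than $w$. Exactly one cyclic rotation of the bridge starts at its maximum, so
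$$k_t(\hat R,\hat R)=t^{-1}(2\pi\tau)^{-1/2}\Psi_t(w).$$
If $t/h\to\tau$, then $\Psi_t(w)\to\Psi(w/\sqrt\tau)$, where
$$\Psi(x)=\sum_{m\in\mathbb Z}(1-4m^2x^2)e^{-2m^2x^2}$$
is the distribution function of the range of the Brownian bridge [9]. By dominated convergence,
$$A_h(s)\to\int_0^\infty\frac{\Psi(w/\sqrt\tau)}{\sqrt{2\pi\tau}}\,e^{-s\tau}d\tau=\sum_{m\in\mathbb Z}\Big(\frac1\kappa-2|m|w\Big)e^{-2|m|w\kappa}=A(s).$$

Next, split a path from $\hat R$ to $\hat R$ at its minimum. This shows that the derivative of $k_t(\hat R,\hat R)$ with respect to the width $w$ is the convolution, in time, of two crossings of the strip. Hence
$$K_h(s)^2=\frac1h\sum_t\tau^{-1}(2\pi\tau)^{-1/2}\Psi_t'(w)e^{-s\tau}.$$
By Prékopa's theorem that marginals of log-concave functions are log-concave [14], $\Psi_t$ is log-concave. This implies that $\Psi_t'(w)\to\partial_w\Psi(w/\sqrt\tau)$. It also gives
$$\Psi_t'(w)\le-\frac2w\log\Psi_t(w/2)\le-\frac2w\log\Psi\Big(\frac w{2\sqrt\tau}\Big),$$
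since the range of the discrete bridge is at most that of the Brownian bridge. The bound is $O(e^{-c/\tau})$ for small $\tau$ and $O(\tau)$ for large $\tau$, so dominated convergence applies again.

The limit of $K_h^2$ has derivative $-\partial_wA$ with respect to $s$, and it vanishes as $s\to\infty$. It therefore equals $\kappa^2/\sinh^2(w\kappa)$. The functions $K_h$ are convex, so their derivatives converge too. This proves (A.2).

Let $\mathcal M_h(s,\mu)$ be the $2\times2$ matrix, indexed by signs, with entries
$$\mathcal M_h(s,\mu)_{\epsilon\epsilon'}=\frac{A_h(s)1\{\epsilon=\epsilon'\}+\tilde A_h(s)1\{\epsilon\ne\epsilon'\}}{\hat R-\epsilon'\mu}.$$
It is the generating function of a cluster together with the jump that ends it. Its limit $\mathcal M$ satisfies
$$(\hat R^2-\mu^2)\det(1-\mathcal M)=(\hat R-A)^2-\tilde A^2-\mu^2.$$
With $u=\hat R\kappa$, one finds from (A.2) that
$$(\hat R-A)^2-\tilde A^2=\hat R^2\Big(\tanh u-\frac1u\Big)\Big(\coth u-\frac1u\Big)=\hat R^2-\frac{2\hat R\coth(2\hat R\kappa)}\kappa+\frac1{\kappa^2}.$$
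By (3.1), the determinant is negative for $s<\gamma(\mu)$ and positive for $s>\gamma(\mu)$. Also, $\mathcal M\to0$ as $s\to\infty$. The spectral radius of $\mathcal M$ is thus greater than 1 for $s<\gamma(\mu)$, and less than 1 for $s>\gamma(\mu)$.

By (A.2) the same holds for $\mathcal M_h$ when $h$ is large. These strict inequalities persist under small changes of $\mu$, so the estimates below are uniform in $|\mu|\le R_0$ by compactness.

**(iii) A lower bound on $\mathcal Z$.** Let $0<s<\gamma(\mu)$. We restrict the clusters to lengths $t\le Kh$. The omitted part of $\mathcal M_h(s,\mu)$ is at most $e^{-sK/2}\mathcal M_h(s/2,\mu)$. So for a large fixed $K$, the restricted matrix still has spectral radius at least $1+c$.

Take $j=\lceil\log^2h\rceil$. The $(+,+)$ entry of the $j$-th power of the restricted matrix is at least $c(1+c)^j$, which exceeds $jKh$. There is therefore a length $t_0\le jKh$ such that the strings of $j$ clusters of total length $t_0$, leading from an upward jump to an upward jump, have total weight at least $e^{st_0/h}$.

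We fill the block with such strings, together with a first and a last cluster of lengths between $h$ and $h+t_0+1$. For $t\ge h$, comparison with Brownian motion killed at $\pm\hat R$ gives $k_t(\mu,\hat R)\ge ch^{-1/2}e^{-Ct/h}$. Hence
$$\mathcal Z\ge\exp(s\ell-C\log^2h). \tag{A.3}$$

**(iv) Exponential moments.** Fix $m\le L$ and a small real $\varepsilon$. Weighting by $e^{\varepsilon(\hat p_m-\hat p_1)}$ replaces $\mu$ by $\mu+\varepsilon$ at the jumps up to $m$. Take $s_1>\gamma(\mu+\varepsilon)$ and $s_2>\gamma(\mu)$. Multiply all weights by $e^{-s_1m/h-s_2(L-m)/h}$, and then drop the constraints on the lengths.

The first cluster, the last cluster and the cluster containing $m$ each contribute $O(h)$, because $k_t\le(2\pi\tau)^{-1/2}$. The other clusters contribute convergent geometric series in $\mathcal M_h(s_1,\mu+\varepsilon)$ and $\mathcal M_h(s_2,\mu)$. Together with (A.3), this gives
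$$\log\mathbb E_\nu e^{\varepsilon(\hat p_m-\hat p_1)}\le\frac mh\big(\gamma(\mu+\varepsilon)-\gamma(\mu)\big)+o(\ell),$$
uniformly in $m$. By Chernoff's bound, for every $\theta'>0$ we have w.o.p.
$$\max_m\Big|\hat p_m-\hat p_1-\frac mh\gamma'(\mu)\Big|\le\theta'\ell.$$
Since $\sum_m\hat p_m=0$, the first claim of the lemma follows.

For the second claim, weight every jump of size $\zeta$ by $e^{\varepsilon\zeta}$, with $\varepsilon=(R-R_0)/4$. The corresponding matrix has spectral radius less than 1 for a value of $s$ that depends only on $R$ and $R_0$. The same argument gives $\mathbb E_\nu\exp(\varepsilon\sum_i|\nabla\hat p_i|)\le e^{C\ell}$, and the claim follows from Markov's inequality.

For the third claim, let $e_i$ be the $i$-th unit vector. The Lipschitz bound on the gradient gives
$$\mathcal H(y-t\Pi e_i)\le\mathcal H(y)-t\hat z_i+\frac{t^2}{2h}.$$
Integrating $e^{-\mathcal H}$ over the hyperplane, we obtain $\mathbb E_\nu e^{t\hat z_i}\le e^{t^2/(2h)}$ for all real $t$. Hence $\nu(|\hat z_i|>h^{-2/5})\le2e^{-h^{1/5}/2}$. ∎
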